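# Short Proofs for Counting EFX Allocations with $n+2$ Goods and for Two Cases of Weighted EFX

Claude

*Autonomous unpublished manuscript*

## Abstract

Envy-freeness up to any good (EFX) is a central standard of fairness for indivisible goods. Neoh and Teh (2025) proved that $n$ agents with monotone valuations over $n+2$ goods always have at least $n$ EFX allocations. We give a direct proof that uses one round of picking, one chain of agents, and one swap. We also give short proofs of three more of their theorems. Counting EFX allocations is #P-complete for additive valuations written in binary notation. Under binary (0/1) additive valuations, a weighted EFX (WEFX) and Pareto-optimal allocation can be found in polynomial time. Two agents with additive valuations always have a constant-factor approximate WEFX allocation, and our proof raises the factor from $\frac14$ to $\frac12$.

## 1 Introduction

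Heirs sharing an estate and students competing for courses face the same difficulty: the goods cannot be cut, so some envy may be unavoidable. *Envy-freeness up to any good (EFX)* tolerates envy only if it vanishes whenever a single good is taken out of the envied bundle (Caragiannis et al. 2019).

For monotone valuations, it is now known exactly when EFX can be guaranteed. With $n$ agents and $m$ goods, an EFX allocation exists if $n=2$ (Plaut and Roughgarden 2020) or $m\le n+4$ (Mahara 2024; Cui, Wang, and Wei 2026). It can fail to exist whenever $n\ge3$ and $m\ge n+5$ (Akrami et al. 2026).

These results do not say how much choice there is among fair outcomes. Suksompong (2020) determined the minimum number of EFX allocations for two agents, and Neoh and Teh (2025) studied the problem for many agents and few goods. Their main counting theorem guarantees $n$ EFX allocations when $m=n+2$. Its proof runs an algorithm with two virtual goods, encodes allocations as edges of an auxiliary *join-graph*, and uses three lemmas to show that each component has at least as many edges as vertices. We show that the virtual goods and the graph can both be dropped.

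### 1.1 Our Contributions

Table 1 lists the statements we prove. The proofs invoke no result of Neoh and Teh and no existence theorem for EFX.

| Statement | Valuations | Neoh and Teh (2025) | This paper |
|---|---|---|---|
| **At least $n$ EFX allocations if $m=n+2$** | Monotone | Virtual goods, cycle elimination, join-graph, three lemmas | One lemma and a swap |
| Counting is #P-complete | Additive, in binary notation | Many worthless goods and a growth estimate | One worthless good, two agents |
| WEFX and PO in polynomial time | Binary (0/1) additive | Iterated matchings with loop invariants | One minimum-cost matching |
| $\alpha$-WEFX if $n=2$ | Additive | $\alpha=\frac14$, by optimizing over all bundles and three lemmas | $\alpha=\frac12$, by scanning one list |

*Table 1: The results and the tools used to prove them.*

In Section 3, after a brief treatment of hardness, we prove the main theorem (Theorem 3.2). Neoh and Teh first show that a prescribed agent $i$ can receive either a triple or one of two pairs. In the second case, they know only that *one of the two* pair holders gets her favorite of the four goods involved. The join-graph and a second rearrangement argument deal with this uncertainty. We identify the four goods first, and then let $i$'s favorite among them decide the allocation. Agent $i$ herself then always gets her favorite, and the count follows at once.

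In Section 4, we prove the two positive results on weighted EFX.

### 1.2 Further Related Work

Several ingredients of our main proof are known. Amanatidis, Markakis, and Ntokos (2020) handle $n+2$ goods by letting $n-1$ agents pick and examining the three goods left over. Shifting bundles along a path of envy, so that the agent at its end can take a set she wants, comes from Chaudhury et al. (2021), who build on Lipton et al. (2004). Cui, Wang, and Wei (2026) also choose between such a shift and enlarging an unenvied singleton, and they use observation (1) below. The chain of enviers, the attention to favorite goods, and the swap all occur in Neoh and Teh's proof. Our contribution is the direct construction in Lemma 3.4, which makes the rest of that proof unnecessary.

Matching to slots of increasing cost is a standard device in scheduling and load balancing (Horn 1973; Harvey et al. 2006). Liu and Zhang (2026) obtain WEFX and fractional Pareto optimality for goods with two positive values, and their path transfers yield an inequality like our (3). We treat worthless goods in Theorem 4.3 as Neoh and Teh do. For two agents, Hajiaghayi, Springer, and Yami (2023) already compare normalized values and test single goods and prefixes, obtaining a factor that decays with $m$. We use candidates of the same kind, but give them to the agent of smaller weight and stop at a different threshold.

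## 2 Preliminaries

There is a set $N=\{1,\dots,n\}$ of agents and a set $G$ of $m$ goods. Agent $i$ has a valuation $v_i:2^G\to\mathbb R_{\ge0}$ with $v_i(\emptyset)=0$, and $v_i(g)$ abbreviates $v_i(\{g\})$. All valuations are *monotone*: $v_i(S)\le v_i(S')$ whenever $S\subseteq S'$. A valuation is *additive* if $v_i(S)=\sum_{g\in S}v_i(g)$ for every $S$, and *binary additive* if, in addition, every $v_i(g)$ is $0$ or $1$.

An *allocation* $\mathcal A=(A_1,\dots,A_n)$ divides all of $G$ into disjoint, possibly empty bundles. We call sets of two and three goods *pairs* and *triples*.

**Definition 2.1 (EFX).** We call $\mathcal A$ *EFX* when $v_i(A_i)\ge v_i(A_j\setminus\{g\})$ for every $i,j\in N$ and $g\in A_j$.

This is the strong version used by Neoh and Teh, in which the removed good may be worthless.

Each agent fixes a strict ranking of the goods in order of their individual values, breaking ties arbitrarily. Her *favorite* in a set is the good she ranks highest there.

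Let $T(\mathcal A)$ be the union of the bundles of $\mathcal A$ that contain at least two goods. Removing a good from a singleton leaves nothing, and removing one from a pair leaves the other. Hence, if no bundle has more than two goods,

$$\mathcal A\text{ is EFX}\iff v_\ell(A_\ell)\ge v_\ell(g)\ \text{ for all }\ell\in N,\ g\in T(\mathcal A).\tag{1}$$

## 3 EFX

We begin with the complexity of finding the exact number of EFX allocations.

**Theorem 3.1.** *For additive valuations with integer values in binary notation, counting EFX allocations is #P-complete under Turing reductions, even for two agents with identical valuations.*

*Proof.* EFX can be checked in polynomial time, so the problem is in #P.

Take two agents with the same additive valuation. Let $E$ count the allocations whose bundles have equal value, all of which are EFX, and let $U$ count the other EFX allocations. Now add a worthless good. Deleting it from an EFX allocation preserves EFX, while adding it to a bundle preserves EFX exactly when that bundle is unenvied. The count therefore rises from $E+U$ to $2E+U$, and two oracle calls determine $E$. Computing $E$ is the counting version of PARTITION, which is #P-hard.

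For completeness, we recall the standard reduction to that problem from counting perfect matchings in a bipartite graph, which is #P-complete (Valiant 1979). Number the vertices $1,2,\dots$, assume none is isolated, and let $d$ be one more than the number of edges. Make each edge $xy$ a good of value $d^x+d^y$. There are no carries in base $d$, so a set of edges has value $b=\sum_x d^x$ exactly when it is a perfect matching. Let $c\ge b$ be the total value of the edges, and add goods of values $c+b$ and $2c-b$. An equal split separates these two goods and puts edges of value $b$ with the second. Thus $E$ is twice the number of perfect matchings. ∎

This reduction uses two agents and large values, whereas Neoh and Teh's uses many agents and small values. We now turn to the main theorem.

**Theorem 3.2.** *If $m=n+2$ and valuations are monotone, there are at least $n$ EFX allocations.*

The proof credits allocations to agents by means of the following notion.

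**Definition 3.3 (Leader).** Agent $i$ *leads* $\mathcal A$ if $A_i$ contains her favorite good in $T(\mathcal A)$. In particular, a leader holds at least two goods.

**Lemma 3.4.** *If $m=n+2$, every agent $i$ leads some EFX allocation with no empty bundle.*

*Proof.* Let the agents other than $i$ take one turn each, picking their favorite remaining good. Write $a_\ell$ for the pick of agent $\ell$, and $P$ for the three goods left over. If none of these agents values a pair in $P$ more than her pick, give $P$ to $i$. This allocation is EFX, and $i$ leads it.

Otherwise, fix an agent $k_0\ne i$ and a pair $Q\subset P$ with $v_{k_0}(Q)>v_{k_0}(a_{k_0})$. Build a chain $k_0,k_1,\dots$ as follows: if some agent other than $i$ ranks $a_{k_s}$ above her own pick, let $k_{s+1}$ be such an agent. She must have picked after $k_s$, so the chain ends at some $j=k_t$, where $t\ge0$.

Put $T=P\cup\{a_j\}$. The goods in $P$ were available at every turn, and the chain cannot be extended, so

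$$v_\ell(a_\ell)\ge v_\ell(g)\quad\text{for all }\ell\ne i,\ g\in T.\tag{2}$$

Let $f$ be $i$'s favorite in $T$.

- If $f\in P$, write $P=\{f,x,y\}$. Give $\{f,x\}$ to $i$ and $\{a_j,y\}$ to $j$.
- If $f=a_j$, give $T\setminus Q$ to $i$, give $Q$ to $k_0$, and give $\{a_{k_{s-1}}\}$ to $k_s$ for $s=1,\dots,t$.

All remaining agents keep their picks. In both cases, two agents hold pairs that partition $T$, and everyone else holds one good. Agent $i$ holds $f$, and each $\ell\ne i$ receives value at least $v_\ell(a_\ell)$. By (1) and (2), the allocation is EFX, and $i$ leads it. ∎

*Proof of Theorem 3.2.* Consider the EFX allocations with no empty bundle. Apart from singletons, each has one triple or two pairs, so it has at most two leaders. Let each one that has a leader divide one unit of credit equally among its leaders. It suffices to show that every agent collects at least one unit.

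By Lemma 3.4, agent $i$ leads such an allocation $\mathcal A$. If she is its only leader, she collects a full unit. Otherwise, both pair holders have their favorites in $T(\mathcal A)$. Let them swap their other two goods. The new allocation is EFX by (1) and has the same two leaders, so $i$ collects half a unit from each of two distinct allocations. ∎

## 4 Weighted EFX

We now give each agent $i$ a weight $w_i>0$ that measures her entitlement. In statements about running time, the weights are rational.

**Definition 4.1 (WEFX).** For $\alpha\in[0,1]$, we call $\mathcal A$ *$\alpha$-WEFX* when
$$\frac{v_i(A_i)}{w_i}\ge\alpha\cdot\frac{v_i(A_j\setminus\{g\})}{w_j}\quad\text{for every }i,j\in N,\ g\in A_j.$$
*WEFX* means $1$-WEFX.

**Definition 4.2 (PO).** An allocation is *Pareto-optimal (PO)* when no other allocation raises one agent's value without lowering another's.

Our first result concerns binary valuations and any number of agents.

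**Theorem 4.3.** *Every instance with binary additive valuations has an allocation that is both WEFX and PO, and one can be found in polynomial time.*

*Proof.* Let $G_+$ be the set of goods that some agent values at $1$. Give each agent $i$ slots $0,1,\dots,m-1$. Her slot $t$ can hold one good that she values at $1$, at cost $t/w_i$. Match all of $G_+$ to slots at minimum total cost. This is a feasible assignment problem, which the Hungarian method solves in polynomial time (Kuhn 1955; Munkres 1957).

Let $B_i$ be the set of goods in $i$'s slots. Then $v_i(B_i)=|B_i|$, and by minimality these goods occupy her slots $0,\dots,|B_i|-1$.

Suppose that $i$ values some $h\in B_j$, where $j\ne i$. Permuting $j$'s goods among her occupied slots does not change the cost, so we may assume that $h$ is in slot $|B_j|-1$. Moving $h$ to $i$'s free slot $|B_i|$ cannot reduce the cost. Therefore

$$\frac{v_i(B_i)}{w_i}=\frac{|B_i|}{w_i}\ge\frac{|B_j|-1}{w_j}\ge\frac{v_i(B_j\setminus\{g\})}{w_j}\quad\text{for all }g\in B_j.\tag{3}$$

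If $i$ values nothing in $B_j$, her WEFX condition toward $j$ is trivial.

Finally, add the goods outside $G_+$ to the bundle of an agent $p$ who minimizes $|B_p|/w_p$, and call the result $\mathcal A$. No bundle changes in value, so only the conditions toward $p$ need checking. They hold because, for every $i$,
$$\frac{v_i(A_p)}{w_p}\le\frac{|B_p|}{w_p}\le\frac{|B_i|}{w_i}=\frac{v_i(A_i)}{w_i}.$$
The agents' values sum to $|G_+|$, the largest possible total, so $\mathcal A$ is also PO. ∎

For general additive valuations, WEFX can be unattainable even with two agents (Hajiaghayi, Springer, and Yami 2023). The next theorem implies the $\frac14$-approximation of Neoh and Teh.

**Theorem 4.4.** *Two agents with additive valuations and arbitrary weights always have a $\frac12$-WEFX allocation.*

*Proof.* If some agent values $G$ at $0$, give everything to the other. Otherwise, scale so that $v_1(G)=v_2(G)=1$, and name the agents so that $r=w_2/w_1\ge1$. Put $\theta=1/(2r+1)$.

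Agent 1's condition holds whenever $v_1(A_1)\ge\theta$, because then
$$v_1(A_2)\le1-\theta=2r\theta\le 2r\,v_1(A_1).$$
If she values a single good at $\theta$ or more, give her that good alone. Agent 2's condition toward a singleton is trivial.

Otherwise, list the goods with $v_1(g)\ge v_2(g)$ first, followed by the rest. Along this list, the partial sums of $v_1(g)-v_2(g)$ start at $0$, weakly rise, and then fall to $0$, so they are never negative. Let $A_1$ be the shortest prefix with $v_1(A_1)\ge\theta$, and let $A_2=G\setminus A_1$. Each good is worth less than $\theta$ to agent 1, so $v_2(A_1)\le v_1(A_1)<2\theta$. Hence
$$v_2(A_2)>1-2\theta=(2r-1)\theta\ge r\theta>\frac r2\,v_2(A_1),$$
which gives agent 2's condition. ∎

## 5 Conclusion

With monotone valuations and $n+2$ goods, there are at least $n$ EFX allocations because every agent leads one, and allocations with two leaders come in twos. The two weighted results follow from a single matching and a single scan of the goods.

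Our argument does not close the gap between $n$ and the upper bound of $n^2$ that Neoh and Teh give for the minimum count when $m=n+2$. They also conjecture a lower bound of $n$ without restricting the number of goods. For monotone valuations, the examples of Akrami et al. (2026) rule this out when $n\ge3$ and $m\ge n+5$, which makes $m=n+3$ and $m=n+4$ the natural cases to study next. For two additive agents, the best guaranteed WEFX factor lies between our $\frac12$ and the bound of about $0.786$ due to Hajiaghayi, Springer, and Yami (2023).
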